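# Lower bounds on exact colocation of tasks with side effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Partition with Side Effects, $n$ tasks of $T$ types are allocated to $m$ identical machines so as to minimize their total interference. Pascual and Rzadca solve this problem in time $O(n^{(m-1)T}(m!)^{T-1})$. We study how far the exponent of $n$ can be lowered when $m\ge2$ and $T\ge3$. We prove unconditionally that exact linear programming formulations, with constraints independent of the tasks' sizes, need $n^{\Omega(mT)}$ inequalities once $mT$ exceeds a constant and $n$ is large. The order of this exponent is tight. Assuming the Almost-Exponential Time Hypothesis, no algorithm runs in time $2^{\mathrm{poly}(mT)}n^{(mT)^{1-\gamma}}$ for any $\gamma>0$. The problem is W[1]-hard in $m$ for one fixed $3\times3$ matrix of coefficients, and W[1]-hard in $T$ for two machines. All these bounds hold with coefficients in $\{0,1,2\}$. We also give an exact algorithm with exponent $(m+3)T/2$.

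*Keywords:* Scheduling, Colocation, Parameterized complexity, Extended formulations, Lower bounds

## 1. Introduction

Tasks that share a server slow each other down, by an amount that depends on what they do. [Pascual and Rzadca, 2018] model this by giving each task a size and a type, and each pair of types a coefficient. Minimizing the total cost of the tasks is the problem Partition with Side Effects (PSE).

PSE has more structure than most load balancing problems. In some optimal partition, the tasks of each type, sorted by size, are cut into consecutive blocks, one per machine. For one type, a dynamic program finds the cuts in time $O(n^2m)$. For $T$ types, the algorithm CutJuxtapose tries all positions of the $(m-1)T$ cuts.

The known hardness proof does not tell whether this enumeration is needed, as it uses one type per task. It leaves room for a running time of $n^{O(T)}$, of $n^{O(m+T)}$, or even of $f(m,T)\,n^{O(1)}$.

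Our aim is to show that the product $mT$ belongs in the exponent. For $m\ge2$ and $T\ge3$ we obtain the following results.

- Linear programs whose constraints do not depend on the sizes need $n^{\Omega(mT)}$ inequalities, when $mT$ exceeds a constant and $n$ is large (Proposition 5.1). This needs no complexity assumption, and it covers shortest-path dynamic programs over the cuts.
- Under the Almost-Exponential Time Hypothesis, no algorithm has exponent $(mT)^{1-\gamma}$, even with an extra factor $2^{\mathrm{poly}(mT)}$ (Proposition 4.2). This holds for $T=3$, for $m=2$, and in between.
- PSE is W[1]-hard in $m$ for three types, and in $T$ for two machines (Proposition 4.1).
- The exponent $(m-1)T$ can be replaced by $(m+3)T/2$ (Proposition 6.1).

As a by-product, PSE is strongly NP-hard with three types. Pascual and Rzadca had asked about a constant number of types.

Section 2 fixes the notation. Section 3 contains the construction behind all our lower bounds. We apply it to algorithms in Section 4 and to linear programs in Section 5. Section 6 gives the faster algorithm. Sections 7 and 8 discuss earlier work and the limits of our results.

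## 2. The colocation model

Task $i$ has a positive integer size $p_i$ and a type $t_i$. The total size is $W=\sum_ip_i\ge n$. In a partition $P$, let $n_{t,j}$ and $L_{t,j}$ be the number and the total size of the tasks of type $t$ on machine $j$. Given coefficients $\alpha_{t,t'}\ge0$, PSE asks to minimize

$$C_p(P)=\sum_{j=1}^m\sum_{t,t'}\alpha_{t,t'}\,L_{t,j}\,n_{t',j}. \tag{1}$$

We write $\mathrm{OPT}(p)$ for the minimum.

A *frame* is an instance without its sizes: it consists of $m$, the matrix $\alpha$, and a numbered list of tasks of each type. A size vector is *sorted* if it is non-increasing along each list. A partition is *ordered* if each machine receives an interval, possibly empty, of each list.

For sorted sizes, some optimal partition is ordered. This is the OrS property of [Pascual and Rzadca, 2018]. Indeed, once the numbers $n_{t,j}$ are fixed, a task $i$ on machine $j$ contributes $p_i\sum_{t'}\alpha_{t_i,t'}n_{t',j}$ to (1), and the rearrangement inequality applies.

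Following [Chan et al., 2016, Braun et al., 2015], an *LP formulation of size $r$* of a frame consists of:

- a polyhedron $Q$ described by $r$ inequalities and any number of equations;
- a point $\xi_P\in Q$ for each ordered partition $P$;
- for each sorted $p$, an affine function $F_p$ such that $F_p(\xi_P)=C_p(P)$ for all ordered $P$, and $\min_QF_p=\mathrm{OPT}(p)$.

Suppose that an algorithm computes a shortest path in an acyclic graph that depends only on the frame, where paths represent the ordered partitions and lengths represent their costs. Its flow polytope is then a formulation with one inequality per arc (see [Martin et al., 1990]). CutJuxtapose is the case of one arc per candidate partition.

The *Almost-Exponential Time Hypothesis* (Almost-ETH) states that, for every $\gamma>0$, 3SAT with $v$ variables cannot be decided in time $O(2^{v^{1-\gamma}})$. It implies the same statement with the number of clauses in place of $v$ [Manurangsi, 2026, Hypothesis 3 and Lemma 4]. That paper reports that the original Exponential Time Hypothesis has been refuted, and we do not use the latter.

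## 3. Encoding constraints in PSE

We start from a constraint problem with variables on edges, Edge-CSP. Its input is a bipartite graph $G=(V,E)$ of maximum degree at most 6, an integer $N\ge2$, and a relation at each vertex. An *assignment* $u$ gives each edge $e$ a value $u_e\in\{0,\dots,N-1\}$. The relation at $v$ lists the allowed tuples of values on the edges at $v$. Let $\mathrm{viol}(u)$ be the number of relations that $u$ violates.

A *layout* of $G$ in a host graph $X$ is a map $f:V\to V(X)$ that sends the ends of each edge to equal or adjacent vertices. Its *width* is $\max_x|f^{-1}(x)|$. For $m\ge2$, we say that $G$ *fits* $(m,T)$ if one of the following holds:

- (F1) $G$ has a layout of width $w$ in a host $X$, with $m\ge56w$ and $T\ge1+2|V(X)|+|E(X)|$;
- (F2) $T\ge1+11|V|$.

**Proposition 3.1.** *Let $G$ fit $(m,T)$, and let $N\ge2$ and $1/\varepsilon\ge2$ be integers. There exist a frame with $m$ machines, $T$ types and coefficients in $\{0,1,2\}$, a number $\eta>0$, and an ordered partition $P_u$ for each assignment $u$, with the following property. For every choice of relations, there are sorted sizes $p$ and a number $K$ such that:*

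*(a) $|C_p(P_u)-K-\eta\,\mathrm{viol}(u)|\le\varepsilon\eta$ for every $u$;*

*(b) if no assignment satisfies all relations, then $\mathrm{OPT}(p)\ge K+(1-\varepsilon)\eta$.*

*Moreover, $W\le(NmT/\varepsilon)^{c_0}$ for an absolute constant $c_0$. Given the layout, the frame, $p$, $K$ and $\eta$ can be computed in time polynomial in $NmT/\varepsilon$. If $T=3$ and the host is a single vertex, the matrix is*

$$\alpha^*=\begin{pmatrix}1&1&0\\1&0&0\\0&2&1\end{pmatrix}.$$

The proof uses three kinds of types. A *carrier* type stores numbers, each as the split of a pool of tasks between two machines. A *sensor* type checks that these numbers sum to zero over prescribed groups of machines. A single *ruler* type makes the machines distinguishable and keeps each pool on its two machines.

### 3.1. Relations as balance conditions

A *balance system* consists of:

- a set $\mathcal S$, and a family $\mathcal E$ of subsets of $\mathcal S$ of size one or two that contains all singletons;
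- for each $s\in\mathcal S$, a labeling $g_s:\{1,\dots,m\}\to\{1,\dots,m\}$ of the machines, where machines with the same label form a *group* of $s$;
- an integer $R\ge1$, and a list $D_{t,h}\subseteq\{-R,\dots,R\}$ for each $t\in\mathcal E$ and $1\le h\le\lfloor m/2\rfloor$.

Let $y=(y_{t,h})$ have entries in $\{-R,\dots,R\}$. Put $x_{t,2h-1}=y_{t,h}$ and $x_{t,2h}=-y_{t,h}$, and put $x_{t,m}=0$ if $m$ is odd. Let

$$z_{s,j}=\sum_{t\ni s}x_{t,j}.$$

We call $y$ *balanced* if, for every $s$, the numbers $z_{s,j}$ sum to zero over each group of $s$. A *defect* of $y$ is a pair $(t,h)$ with $y_{t,h}\notin D_{t,h}$. Since $\sum_jz_{s,j}=0$, the condition for one group of $s$ follows from the conditions for the others.

**Lemma 3.1.** *If $G$ fits $(m,T)$, then an Edge-CSP instance on $G$ yields a balance system with $R=N^6$ and $1+|\mathcal S|+|\mathcal E|\le T$, such that:*

*(i) each assignment $u$ gives a balanced vector $y(u)$ with exactly $\mathrm{viol}(u)$ defects;*

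*(ii) if some balanced vector has no defect, then some assignment satisfies all relations.*

*Only the lists depend on the relations.*

*Proof.* By König's theorem, $G$ has a proper edge coloring $c:E\to\{0,\dots,5\}$. Let $G'$ consist of two copies of $G$ and, for each $v\in V$, an edge joining the two copies of $v$, called a *rung*. The graph $G'$ is bipartite and has maximum degree at most 7.

Give both copies of an edge $e$ the list $\{aN^{c(e)}:0\le a<N\}$. Give the rung at $v$ the list of all numbers $-\sum_{e\ni v}a_eN^{c(e)}$, where $(a_e)$ is a tuple allowed at $v$.

Given $u$, put $u_eN^{c(e)}$ on both copies of $e$, and $-\sum_{e\ni v}u_eN^{c(e)}$ on the rung at $v$. These numbers sum to zero at every vertex of $G'$. Expansions in base $N$ are unique, so exactly $\mathrm{viol}(u)$ of them are outside their lists. Conversely, numbers from the lists that sum to zero at every vertex define a satisfying assignment on the first copy of $G$.

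It remains to express the zero sums as balance conditions. We give each edge $e$ of $G'$ its own position $(t(e),h(e))$, which inherits the list of $e$. All other positions get the list $\{0\}$, and value 0 in $y(u)$.

In case (F2), let $\mathcal S=V(G')$, and let $\mathcal E$ consist of the singletons and the edges of $G'$. Then $|\mathcal S|+|\mathcal E|=5|V|+2|E|\le11|V|$. Put $t(e)=e$ and $h(e)=1$. For each $s$, machine 1 is one group and the other machines are another. The balance condition $z_{s,1}=0$ is the zero sum at $s$.

In case (F1), extend $f$ to both copies of $G$. Let $\mathcal S=V(X)$, and let $\mathcal E$ consist of the singletons and the edges of $X$. For $e=vv'$ put $t(e)=\{f(v),f(v')\}$. Each $s$ lies in $t(e)$ for at most $14w$ edges $e$. We can thus greedily choose $h(e)\le28w$ so that distinct edges with intersecting sets $t(e)$ get different values.

Call the two sides of $G'$ left and right. A left vertex $v$ defines the group $\{2h(e)-1:e\ni v\}$ of $f(v)$. A right vertex $v$ defines the group $\{2h(e):e\ni v\}$ of $f(v)$. By the choice of $h$, the groups of any one $s$ are disjoint. The remaining machines form a last group.

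When the unused positions are zero, $z_{f(v),2h(e)-1}$ is the number on $e$, and $z_{f(v),2h(e)}$ is its negative. Hence the balance condition for the group of $v$ is the zero sum at $v$. □

### 3.2. Carriers and sensors

We temporarily extend the model. A task may be *pinned* to one machine. It may instead be restricted to two consecutive machines, with a *price* (of either sign) that is paid if it uses the first one. A placement is *legal* if it respects these restrictions. Its *priced cost* is (1) plus the prices paid. Sizes may be rational.

Given a balance system, create a sensor type for each $s\in\mathcal S$ and a carrier type for each $t\in\mathcal E$. The only possibly nonzero coefficients are

$$\alpha_{s,s}=1,\qquad \alpha_{s,t}=2\ \text{ if } s\in t,\qquad \alpha_{t,t'}=|t\cap t'|-[t=t'], \tag{2}$$

where $[\cdot]$ is 1 if the condition holds and 0 otherwise.

**Lemma 3.2.** *For each balance system and $0<\varepsilon<1$, there are a priced instance with coefficients (2), and numbers $K_0$ and $\eta\in(0,1]$, such that:*

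*(i) each balanced $y$ with $k$ defects has a legal placement of priced cost between $K_0+k\eta$ and $K_0+(k+\varepsilon)\eta$;*

*(ii) if every balanced vector has a defect, then every legal placement has priced cost at least $K_0+\eta$.*

*Carriers have size 1 and are pinned or restricted. Sensors have sizes in $[1/2,1]$ and are unrestricted. Only the prices and $K_0$ depend on the lists. The number of tasks, the absolute prices and $1/\eta$ are polynomial in $R$, $m$, $|\mathcal E|$ and $1/\varepsilon$.*

*Proof.* Put

$$U=R|\mathcal E|,\qquad Y=\lceil|\mathcal S|m^2U^2/\varepsilon\rceil,\qquad B=2U+2Y,\qquad \Lambda=2U+Bm.$$

Note that $|z_{s,j}|\le U$ for every $y$.

*The tasks.* Let $\bar n_{t,j}=R+Bg_s(j)$ if $t=\{s\}$, and $\bar n_{t,j}=R$ if $|t|=2$. For each position $(t,h)$, create a *pool* of $2R$ tasks of type $t$, restricted to machines $2h-1$ and $2h$. Pin $\bar n_{t,j}-R$ further tasks of type $t$ to machine $j$. If $m$ is odd, pin $R$ more to machine $m$.

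A legal placement defines a vector $y$: pool $(t,h)$ has $R+y_{t,h}$ tasks on machine $2h-1$. Then $n_{t,j}=\bar n_{t,j}+x_{t,j}$. Let $\deg s$ be the number of sets of $\mathcal E$ that contain $s$, and put

$$A_{s,j}=\sum_{t\ni s}n_{t,j}=R\deg s+Bg_s(j)+z_{s,j}.$$

Let $\bar n_{s,j}=\Lambda-R\deg s-Bg_s(j)$, which is at least $U$. For each $s$ and $j$, create $\bar n_{s,j}$ tasks of type $s$ with label $g_s(j)$. A sensor $i$ with label $g(i)$ has size $1-\theta g(i)$, where $\theta>0$ is chosen below. Let $\nu$ be the total number of tasks.

*The cost without prices.* By (2), the cost (1) equals

$$\sum_{s,j}(n_{s,j}+A_{s,j})^2-\sum_{t,j}n_{t,j}^2+\theta\,\Theta,\qquad\text{where }\ \Theta=-\sum_i g(i)\,(n_{s,j}+2A_{s,j}). \tag{3}$$

In sums over sensors $i$, the indices $s$ and $j$ denote the type and the machine of $i$.

For each $s$ we have $\sum_j(n_{s,j}+A_{s,j})=m\Lambda$. The first sum in (3) is therefore a constant plus the nonnegative integer

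$$I=\sum_{s,j}(n_{s,j}+A_{s,j}-\Lambda)^2.$$

Suppose that $I=0$. Then $n_{s,j}=\bar n_{s,j}-z_{s,j}$, and

$$n_{s,j}+2A_{s,j}=\Lambda+R\deg s+Bg_s(j)+z_{s,j}.$$

Write $g=g_s(j)$, $z=z_{s,j}$ and $\Delta_i=g(i)-g$. We have

$$-g(i)(Bg+z)=\Big(\frac B2\Delta_i^2-\Delta_iz\Big)-\frac B2g(i)^2-\Big(\frac B2g^2+gz\Big).$$

The last bracket is the same for all $\bar n_{s,j}-z$ sensors of type $s$ on machine $j$. Summing over the sensors gives

$$\Theta=\Theta_0+\sum_{s,j}\Big(\frac B2g_s(j)^2-g_s(j)\bar n_{s,j}\Big)z_{s,j}+\Psi, \tag{4}$$

where the integer $\Theta_0$ does not depend on the placement, and

$$\Psi=\sum_i\Big(\frac B2\Delta_i^2-\Delta_iz_{s,j}\Big)+\sum_{s,j}g_s(j)z_{s,j}^2. \tag{5}$$

The middle term of (4) is a linear form $\sum_{t,h}\lambda_{t,h}y_{t,h}$ with integer coefficients.

When $I>0$, we define $\Psi$ by (4). For every legal placement,

$$|\Psi|\le H_0:=2m\nu^2+|\Theta_0|+R\sum_{t,h}|\lambda_{t,h}|.$$

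This bound does not depend on $\theta$. We set $\theta=1/(H_0+Y+2m)$ and $\eta=\theta Y$.

*The prices.* For pool $(t,h)$ and integers $a$ with $|a|\le R$, let

$$\varphi(a)=(\bar n_{t,2h-1}+a)^2+(\bar n_{t,2h}-a)^2+\eta\,[a\notin D_{t,h}]-\theta\lambda_{t,h}a.$$

The $r$-th task of the pool gets the price $\varphi(r-R)-\varphi(r-R-1)$. The second differences of $\varphi$ are at least $4-2\eta>0$, so the prices increase with $r$. The pool thus pays at least $\varphi(y_{t,h})-\varphi(-R)$, with equality if machine $2h-1$ holds a prefix of the pool.

Add these payments to (3). The squares in $\varphi$ cancel the non-constant terms $-n_{t,j}^2$, and the linear form in (4) cancels too. For a suitable constant $K_0$, we obtain

$$\text{priced cost}\ \ge\ K_0+I+\eta\cdot(\text{number of defects of }y)+\theta\Psi. \tag{6}$$

Equality holds if every pool is split into a prefix and a suffix as above.

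*Proof of (i).* Split the pools in this way according to $y$, and put $\bar n_{s,j}-z_{s,j}\ge0$ sensors of type $s$ on machine $j$. Then $I=0$. As $y$ is balanced, each group of $s$ needs exactly as many sensors as carry its label. We deal those sensors to its machines in consecutive blocks, so all $\Delta_i$ vanish. By (5), $0\le\Psi\le|\mathcal S|m^2U^2\le\varepsilon Y$, and (6) holds with equality.

*Proof of (ii).* If $I\ge1$, then (6) is at least $K_0+1-\theta H_0\ge K_0+\eta$.

Now let $I=0$. A sensor with $\Delta_i\ne0$ contributes at least $B/2-U=Y$ to (5), and no term of (5) is negative. If $y$ has a defect, we are done by (6). Otherwise $y$ is not balanced. Some group then holds a number of sensors different from the number that carry its label. Hence some $\Delta_i$ is nonzero, and $\theta\Psi\ge\eta$. □

### 3.3. The ruler

We now remove the restrictions and the prices. Add a type 0 with $\alpha_{0,0}=1$ and $\alpha_{0,t}=\alpha_{t,0}=1$ for every carrier type $t$. It does not interact with sensors.

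**Lemma 3.3.** *Let $0<\zeta\le1$. By adding tasks of type 0 and changing the sizes of the carriers, the priced instance of Lemma 3.2 can be turned into an ordinary instance with positive rational sizes. For one fixed placement of the new tasks and some number $K_1$:*

*(i) every legal placement, completed by this fixed placement, has a cost within $\zeta$ of $K_1$ plus its priced cost;*

*(ii) every optimal partition has this form, up to renumbering the machines.*

*Proof.* Let $H\ge1$ be an integer that bounds the absolute prices for all choices of lists. Put

$$J=\lceil8m\nu^2/\zeta\rceil,\qquad Z=100\,m\nu J^3H,\qquad \kappa_j=J+j\le2J.$$

For $j=1,\dots,m$, create a *class* of $Z\kappa_j$ ruler tasks of size $J^2/\kappa_j^2$. The fixed placement puts class $j$ on machine $j$.

Let carrier $i$ be allowed on machines $j$ and $j'=j+1$, with price $\delta_i$. If it is pinned to $j$, let $j'=j$ and $\delta_i=0$. Its new size is

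$$p_i=\frac{J^2}{\kappa_j\kappa_{j'}}-\frac{\delta_i}{Z}. \tag{7}$$

Then $|p_i-1|\le3m/J$, so all sizes lie in $(0,2]$.

*The ruler is in place in every optimal partition.* The cost that a set $S$ of colocated ruler tasks imposes on itself is

$$|S|\sum_{i\in S}p_i=\Big(\sum_{i\in S}\sqrt{p_i}\Big)^2+\sum_{\{i,i'\}\subseteq S}\big(\sqrt{p_i}-\sqrt{p_{i'}}\big)^2.$$

The square roots in each class add up to $ZJ$. By convexity, the first term, summed over the machines, is at least $mZ^2J^2$. This is the cost of the ruler on itself in the fixed placement. Each *mixed pair*, meaning two colocated tasks from different classes, adds at least $1/(16J^2)$.

For each class, choose as its *home* a machine holding the largest number of its tasks. This number is at least $Z\kappa_j/m\ge Z$. If the homes are distinct, renumber the machines so that class $j$ has home $j$. In either case, let $D$ be the number of ruler tasks that are not where the fixed placement puts them.

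If the homes are distinct, there are at least $ZD$ mixed pairs. Otherwise there are at least $Z^2$, while $D\le2mJZ$. In both cases there are at least $ZD/(2mJ)$.

Moving the $D$ tasks to their places thus saves at least $ZD/(32mJ^3)$ within the ruler. It adds at most $3\nu D$ to the interaction with the carriers. Since $Z>96m\nu J^3$, an optimal partition has $D=0$.

*The carriers are placed legally.* With the ruler in place, carrier $i$ on machine $l$ interacts with it at cost $\rho_i(l)=Z\kappa_lp_i+ZJ^2/\kappa_l$. By (7),

$$\rho_i(l)-\rho_i(j')=\frac{ZJ^2\,(l-j)(l-j')}{\kappa_l\kappa_j\kappa_{j'}}+\delta_i\,(j'-l). \tag{8}$$

For $l\notin\{j,j'\}$, this is at least $Z/(8J)-Hm>8\nu$. Moving $i$ to $j'$ adds at most $8\nu$ to its other interactions, so the move lowers the cost. This proves (ii).

For $l\in\{j,j'\}$, (8) is exactly the price paid by $i$. Put $K_1=mZ^2J^2+\sum_i\rho_i(j')$. The change of the carriers' sizes alters the cost among the original tasks by at most $2\nu^2\cdot3m/J\le\zeta$. This proves (i). □

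*Proof of Proposition 3.1.* Apply Lemma 3.1, then Lemma 3.2 with $\varepsilon/3$, then Lemma 3.3 with $\zeta=\varepsilon\eta/3$. Let $P_u$ be the placement built from $y(u)$, completed by the ruler.

With $n$ tasks in total, multiply all sizes by $M_0=\lceil2n^2/\zeta\rceil$ and round them up. After division by $M_0$, rounding changes the cost of any partition by at most $\zeta$. The three errors add up to at most $\varepsilon\eta$. Thus (a) and (b) hold with $K=M_0(K_0+K_1)$ and with $M_0\eta$ in place of $\eta$. If fewer than $T$ types are used, add types with one unit task each and zero coefficients.

Number the ruler tasks by class and the sensors by label. Number the carriers by $j+j'$, and within a pool by $r$. Distinct values of the first term of (7) differ by at least $1/(8J)>2H/Z$, and prices increase along a pool. The sizes are therefore sorted for every choice of relations.

Each $P_u$ is ordered, and neither the frame nor $P_u$ depends on the relations. All parameters are bounded by fixed polynomials in $NmT/\varepsilon$. Finally, if $|\mathcal S|=1$, the order ruler, carrier, sensor gives the matrix $\alpha^*$. □

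## 4. Complexity

A *binary CSP* has variables with $N$ possible values, and constraints that each restrict the values of two variables. We first show that $m$ machines and $T$ types can hold about $mT/\log T$ constraints. Logarithms in this section are to base 2.

### 4.1. Fitting a constraint problem

A binary CSP with $k$ constraints becomes an Edge-CSP as follows. Take a vertex for each constraint, and a vertex for each occurrence of a variable, adjacent to its constraint. Join consecutive occurrences of each variable through a new vertex. Constraint vertices keep their relations, and all other vertices require equal values on their edges. The resulting bipartite graph $G_0$ has maximum degree at most 3 and at most $5k$ vertices, at most $3k$ on each side.

The *Beneš network* $\mathcal B_d$ has vertices $(l,x)$ with $0\le l\le2d$ and $x\in\{0,1\}^d$. Vertices $(l-1,x)$ and $(l,x')$ are adjacent if $x$ and $x'$ agree outside coordinate $\min(l,2d+1-l)$. There are $(2d+1)2^d$ vertices and $4d2^d$ edges. For every permutation $\sigma$ of $\{0,1\}^d$, one can find in polynomial time vertex-disjoint paths of length $2d$ from each $(0,x)$ to $(2d,\sigma(x))$ [Beneš, 1964, Leighton, 1992].

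**Lemma 4.1.** *For every $d\ge1$, the instance on $G_0$ is equivalent to an Edge-CSP instance of maximum degree at most 3 that has a layout in $\mathcal B_d$ of width at most $w=3\lceil3k/2^d\rceil$.*

*Proof.* Spread one side of $G_0$ evenly over layer 0, and the other over layer $2d$. The edges of $G_0$ then form a bipartite multigraph of degree at most $w$ between these layers. By König's theorem, it splits into $w$ matchings. Route each matching along vertex-disjoint paths. Subdivide each edge of $G_0$ along its path, and require equality at the new vertices. The new graph is layered, hence bipartite, and each network vertex receives at most $w$ of its vertices. □

**Lemma 4.2.** *There is a constant $c_1>0$ such that, for all $m\ge2$ and $T\ge3$, a binary CSP with $1\le k\le c_1mT/\log T$ constraints reduces in polynomial time to PSE with $m$ machines, $T$ types, coefficients in $\{0,1,2\}$ and $W\le(3NmT)^{c_0}$. For $T=3$ the matrix is $\alpha^*$.*

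*Proof.* We find an equivalent Edge-CSP whose graph fits $(m,T)$. The inequalities below hold when $c_1$ is small enough.

If $T<22$, then $m\ge280k$, so $G_0$ satisfies (F1) with a one-vertex host.

If $T\ge22$ and $m<336$, then $T\ge1+55k$, so $G_0$ satisfies (F2).

Otherwise, take the largest $d$ with $11d2^d\le T$. Then $2^d\ge T/(22\log T)$. The layout of Lemma 4.1 needs $1+(8d+2)2^d\le T$ types and $56w\le168+504k/2^d\le m$ machines.

Apply Proposition 3.1 with $\varepsilon=1/3$. The CSP is satisfiable if and only if $\mathrm{OPT}(p)\le K+\eta/2$. □

### 4.2. Lower bounds for algorithms

**Proposition 4.1.** *With coefficients in $\{0,1,2\}$ and sizes written in unary, PSE is W[1]-hard with parameter $m$ for each fixed $T\ge3$, and W[1]-hard with parameter $T$ for each fixed $m\ge2$. With the fixed matrix $\alpha^*$, it is W[1]-hard with parameter $m$ and strongly NP-hard.*

*Proof.* Finding a clique of size $q$ is a binary CSP with $k=\binom q2$ constraints, whose values are the vertices of the graph. Lemma 4.2 applies with $m=O(k)$ when $T$ is fixed, and with $T=O(k\log k)$ when $m$ is fixed. The reduction is polynomial even when $q$ is part of the input. □

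The next result concerns the joint growth of the two parameters. A *regime* is a sequence of pairs $(m_r,T_r)$, computable in time polynomial in $r$, such that $m_r\ge2$, $T_r\ge3$, and $m_rT_r$ lies between $r$ and a polynomial in $r$. Examples are $(r+1,3)$, $(2,r+2)$ and $(r+2,r+2)$.

**Proposition 4.2.** *Assume Almost-ETH, and fix a regime and constants $c,\gamma>0$. No algorithm solves PSE in time*

$$O\big(2^{(mT)^c}\,W^{(mT)^{1-\gamma}}\big)$$

*on all instances with $(m,T)$ in the regime and coefficients in $\{0,1,2\}$.*

*Proof.* We may assume that $c\ge1$ and $\gamma<1$. Take a 3SAT formula with $M$ clauses, where $M$ is large. Let $(m,T)=(m_r,T_r)$ for $r=\lceil M^\delta\rceil$, and put $\mu=mT$. We choose the constant $\delta>0$ so small that $\mu^c\le\sqrt M$.

Write the formula as a binary CSP with a variable for each clause and for each Boolean variable. It has at most $3M$ constraints and 7 values. Let $d$ be the largest integer with $4d2^d\le c_1\mu/\log T$, so that $2^d=\Omega(\mu/\log^2\mu)$. Lemma 4.1 gives an equivalent Edge-CSP with a layout $f$ in $\mathcal B_d$ of width $w=O(M\log^2\mu/\mu)$.

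We compress this instance into a new binary CSP with one variable per network vertex $x$. A value of $x$ is an assignment to the edges meeting $f^{-1}(x)$ that satisfies the relations at $f^{-1}(x)$. Each network edge requires its two variables to agree on the edges they share. This equivalent CSP has $4d2^d$ constraints and $N\le7^{3w}$ values per variable.

Lemma 4.2 turns it into a PSE instance with parameters $(m,T)$. Both $W$ and the time of the reduction are $2^{O(M\log^2\mu/\mu)}$. The supposed algorithm then decides the formula in time

$$2^{O(\sqrt M+M\mu^{-\gamma}\log^2\mu)}.$$

Since $\mu\ge M^\delta$, this contradicts the clause version of Almost-ETH. □

## 5. An unconditional bound for linear programs

For linear programs we need no hypothesis, and we lose no logarithm.

**Proposition 5.1.** *There are absolute constants $c_2,c_3>0$ with the following property. Let $m\ge2$, $T\ge3$ and $mT\ge c_3$. For every $n$ that is large enough in terms of $m$ and $T$, there is a frame with $m$ machines, $T$ types, at most $n$ tasks and coefficients in $\{0,1,2\}$, all of whose LP formulations have size at least $n^{c_2mT}$.*

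We encode contradictory parity constraints on a well-connected graph. For a vertex set $S$, let $\partial S$ be the set of edges with exactly one end in $S$.

**Lemma 5.1.** *If $m\ge2$, $T\ge3$ and $mT$ is large enough, then some connected bipartite graph $G$ of maximum degree at most 6, with $q\ge3$ vertices, fits $(m,T)$ and has the following property for an integer $d=\Omega(mT)$. Deleting any set of at most $d$ edges leaves a component with at least $2q/3$ vertices.*

*Proof.* There is a constant $\beta>0$ such that, for each integer $k\ge1$, some bipartite graph $X_k$ of maximum degree at most 3, with between $k/10$ and $k$ vertices, satisfies

$$|\partial S|\ge\beta\,|S|\Big(1-\frac{|S|}{|V(X_k)|}\Big)\quad\text{for all }S. \tag{9}$$

For $k<10$, take a single vertex. Otherwise, subdivide each edge of a cubic expander on $2\lfloor k/5\rfloor$ vertices [Bollobás, 1988].

The right side of (9) is $\beta$ times the number of vertices times the variance of the indicator of $S$. On a product space, the variance is at most the sum of the mean variances along the two coordinates. Hence the Cartesian product of two such graphs satisfies (9) with the same $\beta$.

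If $m\ge56$, let $G$ be the product of $X_{\max(1,\lfloor T/5\rfloor)}$ and $X_{\lfloor m/56\rfloor}$. The projection on the first factor is a layout satisfying (F1). If $m<56$, let $G=X_{\lfloor(T-1)/11\rfloor}$, which satisfies (F2). In both cases $q=\Omega(mT)$, and $G$ is connected by (9).

Let $d=\lfloor\beta q/5\rfloor$. Suppose that deleting at most $d$ edges leaves only components smaller than $2q/3$. Then some union $S$ of components has between $q/3$ and $2q/3$ vertices. By (9), $|\partial S|\ge2\beta q/9>d$, a contradiction. □

*Proof of Proposition 5.1.* Fix $G=(V,E)$, $q$ and $d$ from Lemma 5.1, and put $\varepsilon=1/(8q2^q)$. We show that, for large $N$, every LP formulation of the frame of Proposition 3.1 has size at least $N^d$. Taking $N=\lfloor n^{1/(2c_0)}\rfloor$ then proves the proposition.

The argument adapts that of [Chan et al., 2016]. All expectations are uniform, and hats denote Fourier coefficients on a Boolean cube.

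*Parity constraints.* For $z\in\{0,1\}^E$, require an odd sum on the edges at one chosen vertex, and an even sum at every other vertex. Let $\sigma_v(z)$ be $1$ if the requirement at $v$ holds, and $-1$ otherwise. Each edge has two ends, so the number of failures $\omega(z)=\sum_v(1-\sigma_v(z))/2$ is at least 1. Put

$$\sigma_S=\prod_{v\in S}\sigma_v,\qquad \pi=\sum_{|S|\le q/3}\sigma_S.$$

Up to sign, $\sigma_S$ is the character of the edge set $\partial S$. As $G$ is connected, the characters in $\pi$ are distinct. Hence $\mathbb E\pi=1$ and $\mathbb E[\pi\sigma_v]=1$, so

$$\mathbb E[\pi\,(\omega-1)]=-1,\qquad |\pi|\le\sum_F|\hat\pi(F)|\le2^q. \tag{10}$$

Let $F\subseteq E$ with $|F|\le d$. Conditioning on $z_F$ keeps exactly the terms of $\pi$ with $\partial S\subseteq F$. By Lemma 5.1, these sets $S$ are all the unions of components of $G-F$ other than the largest. Taking the product over those components $C$,

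$$\mathbb E[\pi\mid z_F]=\prod_C(1+\sigma_C)\ge0. \tag{11}$$

*A family of instances.* A *table* $\tau$ assigns a bit to each pair $(e,a)$ with $e\in E$ and $0\le a<N$. An assignment $u$ selects the bits $\tau[u]=(\tau(e,u_e))_{e\in E}$. Let the relation at $v$ be $\sigma_v(\tau[u])=1$. Then $\mathrm{viol}(u)=\omega(\tau[u])\ge1$.

Proposition 3.1 gives sizes $p(\tau)$ and a number $K(\tau)$. Define

$$\Phi(\tau,u)=\frac{C_{p(\tau)}(P_u)-K(\tau)}{\eta}-(1-\varepsilon).$$

By (a) and (b), we have $0\le\Phi\le q$, and $\Phi$ differs from $\omega(\tau[u])-1$ by at most $2\varepsilon$. By (10), for every $u$,

$$\mathbb E_\tau\big[\pi(\tau[u])\,\Phi(\tau,u)\big]\le-1+2\varepsilon2^q\le-\tfrac34. \tag{12}$$

Suppose that there is a formulation of size $r<N^d$. By (b), the affine function $F_{p(\tau)}-K(\tau)-(1-\varepsilon)\eta$ is nonnegative on $Q$. By Farkas' lemma, it equals on $Q$ a nonnegative combination of the constant 1 and the $r$ slacks. Evaluating at $\xi_{P_u}$ gives

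$$\Phi(\tau,u)=\sum_ia_i(\tau)\,b_i(u),\qquad a_i,b_i\ge0,$$

with at most $N^d$ terms. Discard the terms with $a_i\equiv0$ and scale the others so that $\mathbb Ea_i=1$. Then $\sum_ib_i(u)\le q$ for every $u$.

*Tall terms.* Call $i$ *tall* if $\max a_i>N^d/\varepsilon$. Since $\Phi\le q$, a tall term has $b_i(u)\le q\varepsilon/N^d$ for every $u$. Together, the tall terms contribute at least $-q\varepsilon2^q=-1/8$ to the left side of (12).

*The other terms.* If $i$ is not tall, the density $a_i$ has relative entropy at most $\ln(N^d/\varepsilon)$ with respect to the uniform distribution. Characters whose supports are linearly independent over $\mathbb F_2$ are independent uniform signs. By superadditivity of relative entropy and Pinsker's inequality, such an independent family contains at most $2\varepsilon^{-2}\ln(N^d/\varepsilon)$ characters with $|\hat a_i|>\varepsilon$. This is Chang's lemma, with the proof of [Impagliazzo et al., 2014].

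Let $I_i$ be the union of the supports of all characters of degree at most $|E|$ with $|\hat a_i|>\varepsilon$. A basis chosen among these supports has the same union. Hence $|I_i|=O(\log N)$, with a constant that depends only on $G$.

For an assignment $u$, let $E_i=\{e:(e,u_e)\in I_i\}$. For a uniformly random $u$,

$$\Pr[\,|E_i|>d\,]\le2^{|E|}\,(|I_i|/N)^{d+1}=o(N^{-d}).$$

For large $N$, we can thus fix $u$ such that $|E_i|\le d$ for every $i$ that is not tall.

Expand $\pi$ in characters in $\mathbb E_\tau[\pi(\tau[u])a_i(\tau)]$. By (11) and $a_i\ge0$, the characters supported in $E_i$ have a nonnegative total contribution. Every other character selects a coordinate outside $I_i$, so the matching coefficient of $a_i$ is at most $\varepsilon$ in absolute value. The expectation is therefore at least $-\varepsilon2^q$. Weighted by $b_i(u)$, these terms contribute at least $-1/8$.

The left side of (12) is thus at least $-1/4$, a contradiction. □

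## 6. CutSweep: a smaller exponent

The constant in the exponent of CutJuxtapose can be improved. The algorithm CutSweep visits the machines one by one, and remembers only the cuts between a visited and an unvisited machine.

**Proposition 6.1.** *For $m\ge2$ and arbitrary nonnegative coefficients, CutSweep solves PSE in time $(m!)^{T-1}(n+1)^{(m+3)T/2}$, up to a factor polynomial in the input length. Every frame has an LP formulation of size at most $m\,(m!)^{T-1}(n+1)^{(m+3)T/2}$.*

*Proof.* For each type, fix the order in which the machines receive its intervals. Up to renumbering the machines, there are $(m!)^{T-1}$ choices.

Represent each cut by an edge between the two machines whose intervals it separates. The resulting multigraph on the machines has $(m-1)T$ edges and degrees at most $2T$. Each edge takes a value in $\{0,\dots,n\}$, the position of its cut. The values at a machine determine whether its intervals are valid, and what the machine costs.

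We claim that the machines can be ordered so that any two consecutive prefixes $S'\subset S$ satisfy

$$|\partial S\cup\partial S'|\le(m+3)T/2. \tag{13}$$

Put $a=(m+1)/2$, and call $S$ *good* if $|S|\le a$ and $|\partial S|\le aT$. A random set of $\lfloor m/2\rfloor$ machines cuts each edge with probability at most $m/(2(m-1))$. By conditional expectations, we find such a set $S_0$ with $|\partial S_0|\le mT/2$. Both $S_0$ and its complement are good.

Let $S$ be good and nonempty. Some machine of $S$ has at least $|\partial S|/|S|$ edges leaving $S$, and thus at most $2T-|\partial S|/|S|$ edges inside $S$. Remove it to get $S'$. Then

$$|\partial S\cup\partial S'|\le|\partial S|\Big(1-\frac1{|S|}\Big)+2T\le(a+1)T.$$

If $|S|\ge2$, then also

$$|\partial S'|\le|\partial S|\Big(1-\frac2{|S|}\Big)+2T\le aT,$$

so $S'$ is good. Empty both $S_0$ and its complement in this way. List $S_0$ in reverse order of removal, and then its complement in order of removal. This order satisfies (13).

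Build a layered graph whose nodes are the vectors of values on $\partial S$, for each prefix $S$. Each vector of values on $\partial S\cup\partial S'$ that is valid at the added machine gives an arc. The length of the arc is the cost of that machine. By (13), there are at most $m(n+1)^{(m+3)T/2}$ arcs.

Join the graphs for all choices of orders at a common source and a common sink. Paths from the source to the sink represent the ordered partitions, and their lengths are the costs. CutSweep returns a shortest path. The flow polytope of this graph is the required formulation. □

**Corollary 6.1.** *Fix $m\ge2$ and $T\ge3$ with $mT\ge c_3$. As $n$ grows, the worst case, over frames with at most $n$ tasks, of the smallest size of an LP formulation is $n^{\Theta(mT)}$, with absolute constants in the exponent.*

## 7. Related work

*The side-effects model.* The model, the OrS property and CutJuxtapose are due to [Pascual and Rzadca, 2018], who prove strong NP-hardness with two machines and one type per task. [Pascual and Rzadca, 2017] minimize the maximum cost instead, an objective that is NP-hard already for one type. We know of no published lower bound for the total cost in terms of $m$ and $T$.

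*Scheduling with few machines or types.* Unary bin packing is W[1]-hard in the number of bins [Jansen et al., 2013]. [Knop and Koutecký, 2018] transfer this to weighted completion time, and [Koutecký and Zink, 2020] prove hardness for few job types on non-identical machines. [Bringmann et al., 2026] give sharper reductions for bin packing and multi-machine scheduling. In bin packing, the difficulty lies in choosing which sizes share a bin. In PSE, the OrS property settles that choice once the counts are known, so our encoding uses the counts alone.

*Constraint satisfaction.* Compressing a formula into few constraints over a large domain, by routing it through a host graph, is the method of [Marx, 2010]. Beneš networks are used for this purpose by [Curticapean et al., 2025]. Lemma 4.1 and the compression in Proposition 4.2 follow these ideas. Our contribution is the encoding in Section 3.

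*Sizes of linear programs.* The link between formulations and nonnegative factorizations is due to [Yannakakis, 1991]. The treatment of tall terms, the entropy bound and the random choice of $u$ in Section 5 come from [Chan et al., 2016]. The function $\pi$ is a version of the standard pseudo-distribution for parity constraints on expanders [Grigoriev, 2001]. Such constraints were used for extension complexity by [Göös et al., 2018]. We gave the argument in full because our encoding reproduces costs only approximately.

## 8. Discussion and conclusions

The OrS property reduces PSE to the choice of $(m-1)T$ cuts and of the machine orders. From three types on, this description is close to the best possible. For LP formulations, the exponent of $n$ can be about halved but remains of order $mT$. For general algorithms with a factor $2^{\mathrm{poly}(mT)}$, it cannot fall to $(mT)^{1-\gamma}$ unless Almost-ETH fails.

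Our construction needs a ruler, a carrier and a sensor, so we make no hardness claim for two types. It also uses many distinct sizes, so it does not limit algorithms designed for few sizes, such as DynSize of [Pascual and Rzadca, 2018]. Our matrices are asymmetric, and it would be useful to know whether the same bounds hold for symmetric ones. Finally, we have not optimized $c_2$. The best constant in the exponent of LP formulations, for large $m$, lies between $c_2$ and $1/2$.

## References

Beneš, V. E., 1964. Permutation groups, complexes, and rearrangeable connecting networks. Bell System Technical Journal 43.

Bollobás, B., 1988. The isoperimetric number of random regular graphs. European Journal of Combinatorics 9.

Braun, G., Pokutta, S., Zink, D., 2015. Inapproximability of combinatorial problems via small LPs and SDPs. In: STOC, Proc.

Bringmann, K., Dürr, A., Węgrzycki, K., 2026. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999.

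Chan, S. O., Lee, J. R., Raghavendra, P., Steurer, D., 2016. Approximate constraint satisfaction requires large LP relaxations. Journal of the ACM 63.

Curticapean, R., Döring, S., Neuen, D., Wang, J., 2025. Can you link up with treewidth? In: STACS, Proc.

Göös, M., Jain, R., Watson, T., 2018. Extension complexity of independent set polytopes. SIAM Journal on Computing 47.

Grigoriev, D., 2001. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theoretical Computer Science 259.

Impagliazzo, R., Moore, C., Russell, A., 2014. An entropic proof of Chang's inequality. SIAM Journal on Discrete Mathematics 28.

Jansen, K., Kratsch, S., Marx, D., Schlotter, I., 2013. Bin packing with fixed number of bins revisited. Journal of Computer and System Sciences 79.

Knop, D., Koutecký, M., 2018. Scheduling meets n-fold integer programming. Journal of Scheduling 21. arXiv:1603.02611.

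Koutecký, M., Zink, J., 2020. Complexity of scheduling few types of jobs on related and unrelated machines. arXiv:2009.11840.

Leighton, F. T., 1992. Introduction to Parallel Algorithms and Architectures. Morgan Kaufmann.

Manurangsi, P., 2026. Almost-polynomial ratio Almost-ETH-hardness of approximating Densest k-Subgraph. arXiv:1611.05991, version of October 2026.

Martin, R. K., Rardin, R. L., Campbell, B. A., 1990. Polyhedral characterization of discrete dynamic programming. Operations Research 38.

Marx, D., 2010. Can you beat treewidth? Theory of Computing 6.

Pascual, F., Rzadca, K., 2017. Optimizing egalitarian performance in the side-effects model of colocation for data center resource management. In: Euro-Par, Proc. arXiv:1610.07339.

Pascual, F., Rzadca, K., 2018. Colocating tasks in data centers using a side-effects performance model. European Journal of Operational Research 268.

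Yannakakis, M., 1991. Expressing combinatorial optimization problems by linear programs. Journal of Computer and System Sciences 43.
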